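# A Converse to the Bingo Rule: Flat Tucker Rank Reduction Is Piecewise Mean-Field Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the $e$-flat subspaces of positive tensors that have bounded Tucker rank. These are the search spaces on which rank reduction in the KL divergence is a single $m$-projection. The bingo rule of Ghalamkari and Sugiyama is a sufficient condition for such a subspace, and we prove a converse. If the Tucker rank is at most $(r,\dots,r)$, then each mode splits into at most $r^{3r}$ classes so that, on every resulting box, any two members differ by a rank-1 factor. The bound is independent of the size and order of the tensors, and its exponent is optimal up to a factor $O(\log r)$. We also describe the maximal subspaces up to boundedly many dimensions, and we prove that the bingo rule is optimal in two senses. For matrices, it gives the only subspaces of largest dimension. For nondegenerate smooth inputs, its error is within a constant factor of the best error of any $e$-flat subspace of the same rank that contains a rank-1 tensor.

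## 1 Introduction

Approximating a non-negative tensor by one of lower Tucker rank is a non-convex problem. Under the Kullback–Leibler (KL) divergence, rank 1 is an exception, because the optimum is a product of marginals [14]. The reason is that positive rank-1 tensors form an *$e$-flat* subspace, that is, an affine subspace in the canonical parameters $\theta$. Minimizing the divergence over an $e$-flat subspace is a convex problem, called $m$-projection [3]. Legendre decomposition [26] and many-body approximation [10] are built on this fact.

Ghalamkari and Sugiyama [9] carried the idea to higher ranks. Their *bingo rule* sets certain $\theta$-parameters to zero, which makes groups of slices proportional and so lowers the Tucker rank. They note that the rule is only sufficient and that it shrinks the search space. This leaves two questions. Which other linear conditions on $\theta$ force low rank? Can any of them approximate much better than bingos do?

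In this paper, we address both questions for arbitrary linear conditions.

- Every $e$-flat subspace of bounded Tucker rank varies only by rank-1 factors on the boxes of a grid of bounded size (Theorem 1).
- For matrix subspaces of rank $r$ that contain a rank-1 matrix, $2^{O(\sqrt r\log r)}$ rectangles suffice (Theorem 2). A quasi-polynomial bound would imply the log-rank conjecture.
- In a maximal subspace, all but boundedly many degrees of freedom rescale a part of one slice (Theorem 3).
- Bingo spaces are exactly the matrix subspaces of largest dimension, for every size and rank (Theorem 4).
- Bingo spaces attain the optimal error rate on nondegenerate smooth inputs (Theorem 5). On some inputs of exact rank $\rho$, this rate is only $r^{-2/(\rho-1)}$.

The key step is to place the rows of the Tucker factors on algebraic varieties. On a curve, functions from an $r$-dimensional space cannot vanish to order $r$ outside a fixed finite set. Moving along an $e$-geodesic multiplies orders of vanishing, so the ratio of two members cannot have a moving zero. This forces it to factorize.

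Our results have limitations. They do not list the maximal subspaces, and they do not find the best subspace for a given input. Theorems 2 and 4 concern a single unfolding.

## 2 The Converse of the Bingo Rule

### 2.1 Problem setup and notation

We consider tensors of size $I_1\times\dots\times I_d$ with $d\ge2$, and write $[n]=\{1,\dots,n\}$. The product $\circ$, powers, $\exp$ and $\log$ of tensors act entrywise. The mode-$k$ expansion of a tensor is the matrix whose $I_k$ rows are its mode-$k$ slices. The *Tucker rank* is the tuple of ranks of these matrices. For positive tensors,
$$D(P;Q)=\sum\bigl(P\log(P/Q)-P+Q\bigr).$$

An *$e$-flat subspace* is a set
$$\mathcal M=\{C\circ\exp E : E\in V\},$$
where $C$ is a positive tensor and $V$ is a real linear space of tensors. Its dimension is $\dim V$. We do not normalize tensors, since scaling does not change ranks. We say that $\mathcal M$ has Tucker rank at most $\mathbf r=(r_1,\dots,r_d)$ if every member does.

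We call $\mathcal M$ *anchored* if it contains a rank-1 tensor. Any subspace defined by homogeneous linear conditions on $\theta$ is anchored, because it contains the constant tensor.

The minors of $C\circ\exp E$ are entire functions of $E$. Hence a rank bound on a $\theta$-convex set extends to its affine hull, so our results also cover such sets. The bound extends to complex multiples of $E$ as well. If $\mathcal M$ is anchored, we may take $C$ of rank 1 and divide by it, which gives
$$\exp(zE)\ \text{ has Tucker rank at most }\mathbf r\quad\text{for all }E\in V,\ z\in\mathbb C. \tag{1}$$
A *generic* member of $\mathcal M$ is one that avoids the zeros of finitely many nonzero analytic functions.

**Definition 1 (Bingo space).** Partition $[I_k]$ into $r_k$ nonempty classes. The *mode-$k$ bingo space* consists of the positive tensors whose mode-$k$ slices are proportional within each class. A *bingo space* is an intersection of such spaces, with at most one for each mode.

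Bingo spaces are anchored $e$-flat subspaces. When the classes are intervals, they are the spaces of [9]. For general classes they also appear in information-theoretic co-clustering [6].

**Definition 2 (One-body).** A *box* is a product $B_1\times\dots\times B_d$ with $B_k\subseteq[I_k]$. A tensor $E$ is *one-body* on the box if $E_{i_1,\dots,i_d}=\sum_k u_k(i_k)$ there, for some functions $u_k$.

Equivalently, $\exp E$ has rank 1 on the box. This holds exactly when all *interactions* $E_{ij}-E_{ij'}-E_{i'j}+E_{i'j'}$ vanish in every expansion of the box.

### 2.2 The main theorem

**Theorem 1 (Converse of the bingo rule).** *Let $\mathcal M=C\circ\exp V$ have Tucker rank at most $\mathbf r$, and let $r=\max_k r_k$. Each $[I_k]$ can be partitioned into $N_k\le r^{3r_k}$ classes so that every $E\in V$ is one-body on every product of classes. In particular, if $\mathcal M$ is anchored, then all its members have rank 1 on each of these boxes.*

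Conversely, suppose that $C$ has Tucker rank at most $\mathbf r$ and that $V$ is one-body on such a grid. Summing over boxes shows that every member has mode-$k$ rank at most $r_k\prod_l N_l$. Theorem 1 therefore characterizes bounded rank, up to the value of the bound. It also applies to the CP rank, which dominates the Tucker rank.

For an anchored $\mathcal M$, the theorem gives a closed-form substitute for the $m$-projection of a positive input $P$.

**Step 1:** Take the grid of Theorem 1, which does not depend on $P$.

**Step 2:** On each box, replace $P$ by its mean-field approximation $S^{1-d}\,\boldsymbol s^{(1)}\otimes\dots\otimes\boldsymbol s^{(d)}$. Here $S$ is the sum of $P$ over the box, and the $\boldsymbol s^{(k)}$ are its marginals there.

Step 2 is the best rank-1 fit on each box [14]. Its output is therefore at least as close to $P$ as every member of $\mathcal M$. Its rank is at most $\prod_k N_k$, whatever the size of $P$.

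## 3 Theoretical Analysis

All proofs not given in this section are in Appendix A.

### 3.1 Three points on an $e$-geodesic

Theorem 1 follows from a stronger statement that involves only three tensors.

**Proposition 1 (Three-point rigidity).** *Let $P$ and $R$ be complex tensors without zero entries, and let $s\ge\max_k r_k$ be an integer. Suppose that $P$, $P\circ R$ and $P\circ R^s$ have Tucker rank at most $\mathbf r$. Then each $[I_k]$ can be partitioned into at most $s^{3r_k}$ classes so that $R$ has rank 1 on every product of classes.*

*Proof of Theorem 1.* The interactions are finitely many linear functionals on $V$. Choose $E\in V$ such that
$$\text{every interaction that vanishes at }E\text{ vanishes on }V. \tag{2}$$
Apply Proposition 1 with $P=C$, $R=\exp E$ and $s=r$. Then $E$ is one-body on every box, and by (2) so is all of $V$. ∎

**Relationship to earlier work.** Mixtures of product distributions with disjoint supports were used as exponential subfamilies of latent variable models by Montúfar, Rauh and Ay [19]. Theorem 1 shows that every anchored subspace of bounded rank lies in such a family with boundedly many components. Alon and Solymosi [2] studied the related problem of bounding the rank of matrices with entries from a multiplicative group. Our proof uses Wronskians in the manner familiar from unit equations over function fields [5]. Its last step resembles Rosenlicht's theorem that units on a product of varieties factorize [22].

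### 3.2 Tilings of matrices

Partition the entries of a matrix into $\tau$ rectangles, meaning boxes with $d=2$. The positive matrices that have rank 1 on each rectangle form an anchored subspace of rank at most $\tau$. The bingo rule is the case in which the rectangles are parallel strips. Allowing general tilings makes the converse subexponential.

**Proposition 2 (A large mean-field rectangle).** *There is a non-increasing function $\delta(r)=2^{-O(\sqrt r\log r)}$, for $r\ge2$, with the following property. If $E$ is a real matrix and $\exp(zE)$ has rank at most $r$ for all $z\in\mathbb C$, then $E$ is one-body on a rectangle containing at least a fraction $\delta(r)$ of the entries.*

**Theorem 2 (Tiling).** *For every anchored subspace of matrices of rank at most $r$, where $r\ge2$, there is a partition of the entries into $2^{O(\sqrt r\log r)}$ rectangles on each of which every member has rank 1.*

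**Relationship to the log-rank conjecture.** If $E$ is a $0/1$ matrix, then $\exp(zE)$ has rank at most $\operatorname{rank}E+1$. On a rectangle where $E$ is one-body, it depends on only one index, so the rectangle splits into at most two constant ones. A bound $2^{\operatorname{polylog}r}$ in Theorem 2 would therefore imply, by [1], the log-rank conjecture [17].

For $0/1$ matrices, the bound of Theorem 2 is due to Lovett [18], and Sudakov and Tomon [25] removed the logarithm. We borrow the rounding argument of Rothvoß [23], the clean-up step of Gavinsky and Lovett [8], and the recursion of Nisan and Wigderson [21]. The new difficulty is that $E$ may have arbitrarily many distinct entries and distinct rows. We handle the entries by averaging over imaginary $z$, and the rows by Theorem 1.

### 3.3 Maximal and largest subspaces

Theorems 1 and 2 embed $\mathcal M$ in a space of larger rank. We now keep the rank fixed.

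**Definition 3 (Piece).** Let $\mathcal M$ be an $e$-flat subspace of matrices whose largest rank is $r$. A nonempty set $S$ of columns is a *piece of row $i$* if, for every $P\in\mathcal M$ of rank $r$, the vector $P_i\circ\mathbf 1_S$ lies in the row space of $P$. For tensors, a piece of a mode-$k$ slice is a piece of the corresponding row of the mode-$k$ expansion.

For fixed $i$ and $S$, the condition says that appending $P_i\circ\mathbf 1_S$ to $P$ leaves the rank at most $r$. This is an analytic condition, so it can be tested at one generic $P$.

**Proposition 3 (Decoupling).** *Let $\mathcal M=C\circ\exp V$ be a subspace of matrices whose largest rank is $r$. Let $J$ be a set of $r$ columns that are independent in a generic member. There is a subspace $V'\subseteq V$ of codimension at most $r^2(r+1)/2$ such that every $E\in V'$ agrees, on the columns $J$, with a linear combination of indicators of pieces of rows.*

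**Theorem 3 (Maximal subspaces).** *Let $C\circ\exp V$ be maximal under inclusion among $e$-flat subspaces of Tucker rank at most $\mathbf r$. Then $V$ contains the indicator of every piece of every slice. These indicators span a subspace of $V$ of codimension at most*
$$\prod_k r_k+\sum_k \frac{r_k^2(r_k+1)}2 .$$

Pieces also give the exact extremal result.

**Theorem 4 (Largest subspaces).** *Let $1\le r<m\le n$. An $e$-flat subspace of $m\times n$ matrices of rank at most $r$ has dimension at most $rn+m-r$. Equality holds exactly for the bingo spaces with $r$ classes of rows and, when $m=n$, their transposes.*

In particular, suppose that only mode $k$ of a tensor is reduced and that $r_k<I_k\le\prod_{l\ne k}I_l$. Then the spaces of [9] are the only largest search spaces, up to the order of the indices.

**Relationship to linear spaces of bounded rank.** The $m$-flat counterpart of Theorem 4 is Flanders' theorem [7], which bounds the dimension of a linear space of such matrices by $rn$. Theorem 3 is analogous to the reduction of linear spaces to primitive ones of bounded size [4]. Explicit classifications in the linear setting are known up to rank 4 [13].

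### 3.4 The optimal approximation error

Let $p$ be a smooth positive function on $\prod_k[0,1]^{\kappa_k}$, where each $\kappa_k\ge1$. For a mode $k$, write $x$ for its $\kappa_k$ variables and $y$ for all the other variables. We call $p$ *nondegenerate* if, for every $k$, the matrix $\partial_x\partial_y\log p$ has rank $\kappa_k$ at some point.

For each $n$, choose points $x^{(k)}_1,\dots,x^{(k)}_n\in[0,1]^{\kappa_k}$ whose empirical distributions converge weakly to the uniform distribution. Define
$$(P_n)_{i_1,\dots,i_d}=n^{-d}\,p\bigl(x^{(1)}_{i_1},\dots,x^{(d)}_{i_d}\bigr).$$
Let $\varepsilon_{\rm flat}(n,\mathbf r)$ be the infimum of $D(P_n;Q)$ over all members $Q$ of all anchored subspaces of Tucker rank at most $\mathbf r$. The subspace may depend on the input. Define $\varepsilon_{\rm bingo}(n,\mathbf r)$ in the same way, using only bingo spaces with at most $r_k$ classes in each mode $k$.

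**Theorem 5 (Optimal rate).** *If $p$ is nondegenerate, there are constants $c_1,c_2>0$, depending only on $p$, such that for every $\mathbf r$,*
$$c_1\sum_k r_k^{-2/\kappa_k}\le\liminf_{n\to\infty}\varepsilon_{\rm flat}(n,\mathbf r)\le\limsup_{n\to\infty}\varepsilon_{\rm bingo}(n,\mathbf r)\le c_2\sum_k r_k^{-2/\kappa_k}.$$

The upper bound is the usual quantization rate, which is known to be sharp for partitions in related settings [15]. What is new is that the lower bound holds for every anchored subspace. Its proof continues the $e$-geodesic to imaginary time and then uses Hörmander's method for oscillatory operators [12]. Anchoring is needed, because any single tensor is an $e$-flat subspace.

## 4 Examples

**Exponentially many classes are necessary.** Index rows by $x\in\{0,1\}^{r-1}$ and columns by $(l,\beta)\in[r-1]\times[2^{r-1}]$, and put $E_{x,(l,\beta)}=\beta x_l$. Each column of $\exp(tE)$ is an affine function of $x$, so the rank is at most $r$.

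Suppose that $E$ is one-body on a grid with fewer than $2^{r-1}$ column classes. For each $l$, two columns $(l,\beta)$ and $(l,\beta')$ then share a class, so rows in a common class agree in $x_l$. Hence there are $2^{r-1}$ row classes. The optimal bound in Theorem 1 thus lies between $2^{r-1}$ and $r^{3r}$.

**The threshold in Proposition 1 is exact.** Let $r\ge2$, $P_{ij}=1$ and $R_{ij}=1+ij$. The matrices $P$, $P\circ R$ and $P\circ R^{r-1}$ have rank at most $r$ in every size, but no $2\times2$ minor of $R$ vanishes.

**Bingos alone do not give a converse.** Tile a large matrix by its first row, the rest of its first column, and the remaining block. The resulting subspace has rank at most 3. Its generic member has no two proportional rows or columns.

**The cost of flatness.** Let $\rho\ge2$, let $\kappa_k=\rho-1$ for all $k$, and put
$$p=1+\sum_{h=1}^{\rho-1}\prod_{k=1}^d x^{(k)}_h.$$
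At the point where $x^{(k)}=0$ and all other variables equal 1, the mixed Hessian of $\log p$ between mode $k$ and any other mode is the identity. So $p$ is nondegenerate.

The tensor $P_n$ is a sum of $\rho$ non-negative rank-1 tensors. Unrestricted reduction to rank $(r,\dots,r)$ therefore has zero error for $r\ge\rho$. By Theorem 5, the best anchored subspace has error $\Theta(r^{-2/(\rho-1)})$ as $n\to\infty$.

## 5 Conclusion

We have shown that linear conditions on $\theta$ can bound the Tucker rank only through mean-field structure on boundedly many boxes. The bingo rule gives the largest such spaces for matrices, and the best error rate among anchored spaces on nondegenerate smooth inputs. Its loss against unrestricted low-rank approximation on these inputs cannot be removed by choosing other homogeneous linear conditions. It remains open whether $2^{O(r)}$ classes suffice in Theorem 1.

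## A Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

We use two standard facts.

- An algebraic subset of $\mathbb C^N$ defined by any family of polynomials of degree at most $s$ has at most $s^N$ irreducible components [11, Proposition 2.3].
- Any two points of an irreducible variety of positive dimension lie on an irreducible curve in it [20, §6].

*The partition.* Take Tucker decompositions of the three tensors. For $i\in[I_k]$, concatenate the $i$th rows of the three mode-$k$ factors into a point of $\mathbb C^{3r_k}$. Let $A_k$ be the set of these *data points*. The entries of $P$, $P\circ R$ and $P\circ R^s$ are then the values on $\prod_k A_k$ of multilinear forms $F_0$, $F_1$ and $F_2$. Each form depends on only $r_k$ coordinates of its $k$th argument.

The polynomial $\Phi=F_1^s-F_0^{s-1}F_2$ vanishes on $\prod_k A_k$. For $k=1,\dots,d$ in turn, define
$$X_k=\{x:\Phi=0\text{ on }X_1\times\dots\times X_{k-1}\times\{x\}\times A_{k+1}\times\dots\times A_d\}.$$
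By induction, $A_k\subseteq X_k$, and $\Phi$ vanishes on $\prod_k X_k$. Each $X_k$ is defined by polynomials of degree at most $s$, so it has at most $s^{3r_k}$ components. Assign each index to one component that contains its data point.

*Rank 1 on a box.* Fix a box, with components $Y_1,\dots,Y_d$, and fix a mode $k$. The product $Y=\prod_{l\ne k}Y_l$ is irreducible. Put $f=F_1/F_0$, and let $x\ne x'$ be data points in $Y_k$. The set
$$U=\{y\in Y:\ F_0F_1\ne0\text{ at }(x,y)\text{ and at }(x',y)\}$$
is open and contains all data points of $Y$. We show that $f(x,y)/f(x',y)$ is constant on $U$.

Choose an irreducible curve in $Y_k$ through $x$ and $x'$. Let $\Gamma$ be its smooth projective model, and lift $x,x'$ to $\Gamma$. For $h=0,2$, the functions $F_h(\cdot,y)$ lie in a space $L_h$ of rational functions on $\Gamma$. This space does not depend on $y$, and $\dim L_h\le r_k\le s$.

The Wronskian of a basis of $L_h$, taken with respect to a nonconstant rational function on $\Gamma$, is not identically zero. Outside a finite set, that function gives a local coordinate, the basis is regular, and the Wronskian is nonzero. Hence there is a finite set $\Sigma\subset\Gamma$ outside which every nonzero element of $L_0$ or $L_2$ has order between $0$ and $s-1$.

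For $y\in U$, the functions $F_0(\cdot,y)$ and $F_1(\cdot,y)$ are nonzero. Since $\Phi=0$, so is $F_2(\cdot,y)$, and
$$f(\cdot,y)^s=F_2(\cdot,y)/F_0(\cdot,y).$$
At a point outside $\Sigma$, the order of the right side has absolute value less than $s$. It is also divisible by $s$, so it is zero. At each point of $\Sigma$, the nonzero elements of $L_0$ and $L_2$ have only finitely many orders.

Therefore the divisor of $f(\cdot,y)$ takes finitely many values as $y$ ranges over $U$. A rational function on $\Gamma$ is determined by its divisor up to a scalar. So the regular function $f(x,y)/f(x',y)$ takes finitely many values on the irreducible variety $U$, and is constant.

On data points, $f$ equals $R$. Thus all mode-$k$ slices of $R$ in the box are proportional. This holds for every $k$, so $R$ has rank 1 on the box. ∎

### A.2 Proof of Proposition 2

Let $E$ be $m\times n$, and let $\mu$ be the uniform measure on its entries. For real $t$, put $M=\exp(\mathrm itE)$. The Cauchy–Schwarz inequality for the squared singular values of $M$ gives
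$$\sum_{i,i',j,j'}e^{\mathrm it(E_{ij}-E_{ij'}-E_{i'j}+E_{i'j'})}=\|MM^*\|_F^2\ge\frac{(mn)^2}{r}.$$
Average over $t$ in a long interval and let its length tend to infinity. This shows that at least a fraction $1/r$ of the interactions vanish.

For a suitable pair $(i',j')$, replace $E_{ij}$ by $E_{ij}-E_{ij'}-E_{i'j}+E_{i'j'}$. This changes neither the hypothesis nor the conclusion. The set $Z$ of zero entries now satisfies $\mu(Z)\ge1/r$.

We use the norm $\gamma_2(M)$, defined as the minimum of $\max_{i,j}\|u_i\|\|v_j\|$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. A real matrix satisfies $\gamma_2(M)\le\sqrt{\operatorname{rank}M}\,\max|M_{ij}|$ [16]. The matrices $\cos(tE)$ have rank at most $2r$, and their averages over $t$ converge to $\mathbf 1_Z$. Hence $\gamma_2(\mathbf 1_Z)\le\sqrt{2r}$.

Put $\gamma=2\sqrt{2r}+1$. Factor $(2\cdot\mathbf 1_Z-1)/\gamma$ and pad the vectors with orthogonal coordinates. We obtain unit vectors with $\langle u_i,v_j\rangle=1/\gamma$ on $Z$ and $-1/\gamma$ off $Z$.

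For a standard Gaussian vector $g$, consider the rectangle $\{i:\langle g,u_i\rangle>0\}\times\{j:\langle g,v_j\rangle>0\}$. It contains a given entry with probability
$$p_\pm=\frac14\pm\frac{\arcsin(1/\gamma)}{2\pi},$$
with the plus sign on $Z$. Since $p_+/p_-\ge1+1/\gamma$, the least integer $T$ with $(p_+/p_-)^T\ge8r(r+1)$ is $O(\sqrt r\log r)$. The intersection $B$ of $T$ independent such rectangles satisfies
$$\mathbb E\bigl[\mu(B\cap Z)-4(r+1)\mu(B\setminus Z)\bigr]\ge\frac{p_+^T}{r}-4(r+1)p_-^T\ge\frac{4^{-T}}{2r}.$$
So some $B$ has measure at least $4^{-T}/(2r)$, and at most a fraction $1/(4(r+1))$ of its entries are nonzero.

Keep the rows of $B$ in which at most a fraction $1/(2(r+1))$ of the entries are nonzero. These are at least half of its rows. The matrix $\exp E-1$ has zero set $Z$ and rank at most $r+1$, so at most $r+1$ of the kept rows span all of them. Deleting the columns where one of these spanning rows is nonzero removes at most half of the columns of $B$. What remains lies in $Z$ and has measure at least $\delta(r)=4^{-T}/(8r)$. ∎

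### A.3 Proof of Theorem 2

Choose $E$ as in (2). It suffices to tile the matrix by rectangles on which $E$ is one-body. By (1), $E=\lim_{t\to0}(\exp(tE)-1)/t$ has rank at most $r+1$. Start from the classes of Theorem 1, at most $N=r^{3r}$ on each side, and put $K=\lceil4/\delta(r)\rceil$.

*Representatives.* Fix one column in each original column class. A *test* is a function $i\mapsto E_{ij}-E_{ij'}$, where $j,j'$ are among these columns. For a subset $A$ of a row class, call two rows of $A$ *separated* if they differ on every test that is nonconstant on $A$.

We refine the classes until each has a list of $K$ pairwise separated rows. If all tests are constant on $A$, list one row $K$ times. Otherwise, take a maximal separated family. If it has fewer than $K$ members, every row of $A$ agrees with one of them on some nonconstant test. We then split $A$ into at most $KN^2$ parts, on each of which such a test is constant.

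Each split lowers the affine dimension of the rows of $E$ in the part. We therefore end with at most $w=N(KN^2)^{r+1}$ refined classes, where $\log w=O(r^2\log r)$. Refine the columns in the same way.

*A large rectangle of classes.* Consider a submatrix made of refined classes on which $\exp(zE)$ has rank at most $\rho$ for all $z$, where $2\le\rho\le r$. Apply Proposition 2 to its matrix of representatives, obtaining a rectangle $A_0\times B_0$. Let $A$ be the union of the refined classes with at least two list positions in $A_0$, and define $B$ likewise. Then $A\times B$ contains at least a fraction $\delta(\rho)-2/K\ge\delta(\rho)/2$ of the pairs of classes.

We claim that $E$ is one-body on $A\times B$. The difference of two rows in one class is constant on each original column class. For two representatives of that class in $A_0$, the difference is also constant on $B_0$. Since they are separated, every test between original column classes that meet $B_0$ is constant on their refined class. So all rows of that class differ by constants on $B$. The same argument applies to columns. Hence every interaction in $A\times B$ equals one in $A_0\times B_0$, and vanishes.

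*Recursion.* For generic $z$, the Frobenius rank inequality shows that the strip of rows $A$ and the strip of columns $B$ have ranks summing to at most $\rho+1$. Thus one strip has rank at most $\lceil\rho/2\rceil$ for all $z$. Remove it and repeat on the remaining submatrix.

Each removal multiplies the number of pairs of classes by at most $1-\delta(\rho)/2$. The submatrix is therefore partitioned into at most $1+4\log w/\delta(\rho)$ strips of rank at most $\lceil\rho/2\rceil$. We recurse until the rank is 1. The product of these bounds over $\rho=r,\lceil r/2\rceil,\dots,2$ is $2^{O(\sqrt r\log r)}$. ∎

### A.4 Proof of Proposition 3

Choose $r$ rows $I$ such that $P_{I,J}$ is invertible for generic $P\in\mathcal M$. Whenever it is invertible,
$$P_{ij}=P_{i,J}\,(P_{I,J})^{-1}P_{I,j}, \tag{3}$$
where the inverse is a matrix inverse. Let $\mathbb K$ be the fraction field of the real-analytic functions on $\mathcal M$.

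We maintain a set $J'\supseteq J$ of columns such that the symmetric tensors $P_{I,j}\otimes P_{I,j}$, for $j\in J'$, are linearly independent over $\mathbb K$. We start from $J'=J$. Let $V'$ consist of the elements of $V$ that vanish on $I\times J'$. Since $|J'|\le r(r+1)/2$, its codimension satisfies the stated bound.

For a row $i$, group the columns $j\in J$ according to the functional $E\mapsto E_{ij}$ on $V'$. Let $\lambda_G$ be the functional of a group $G$. Let $y_G$ be the vector in the row space that agrees with $P_i$ on $G$ and vanishes on $J\setminus G$. Then $\sum_G y_G=P_i$. Each entry $y_G(j)$ is a linear form in $P_{I,j}$, with coefficients in $\mathbb K$ that do not depend on $j$.

For $j\in J'$ and $E\in V'$, applying (3) to $P\circ\exp E$ gives
$$P_{ij}\,e^{E_{ij}}=\sum_G y_G(j)\,e^{\lambda_G(E)}.$$
Exponentials of distinct linear functionals are linearly independent. Hence $y_G(j)\,y_{G'}(j)=0$ whenever $G\ne G'$ and $j\in J'$.

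Suppose that such a product is nonzero in $\mathbb K$ for some row $i$ and some column $j\notin J'$. It defines a quadratic form that vanishes on the columns in $J'$ but not on $P_{I,j}$. We can therefore add $j$ to $J'$, keep the independence, and start again. This process must stop.

When it stops, the vectors $y_G$ of each row have disjoint supports $S_G$. Then $y_G=P_i\circ\mathbf 1_{S_G}$, so $S_G$ is a piece of row $i$, and $S_G\cap J=G$. Every $E\in V'$ agrees on the columns $J$ with $\sum_i\sum_G\lambda_G(E)\,\mathbf 1_{\{i\}\times S_G}$. ∎

### A.5 Proof of Theorem 3

Let $V_k$ be the span of the indicators of pieces of mode-$k$ slices. Rescaling one such piece in a generic member replaces a slice by a linear combination of slices. This is a linear map in mode $k$, so it increases no entry of the Tucker rank. By continuity, the rank bound survives this rescaling for every member. Maximality gives $V_k\subseteq V$.

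Let $U_k(P)\subseteq\mathbb R^{I_k}$ be the column space of the mode-$k$ expansion. It depends analytically on $P$ on a dense open subset of $\mathcal M$. Let $W_k\subseteq V$ be the linear space of directions along which its derivative vanishes identically. A linear map in mode $l\ne k$ cannot enlarge $U_k$, and a small rescaling does not lower its dimension. Hence $V_l\subseteq W_k$ for $l\ne k$.

Apply Proposition 3 to each expansion, and let $E$ lie in all the resulting subspaces $V'$. For each $k$, there is $E_k\in V_k$ such that $E-E_k$ vanishes on a column basis of the mode-$k$ expansion. Thus $E-E_k\in W_k$, and so
$$E-\sum_k E_k\in W:=\bigcap_k W_k.$$
Near a generic $P$, the manifold $P\circ\exp W$ lies in $U_1(P)\otimes\dots\otimes U_d(P)$. Therefore $\dim W\le\prod_k r_k$. Adding the codimensions from Proposition 3 gives the bound. ∎

### A.6 Proof of Theorem 4

A bingo space with $r$ row classes has $r$ free rows and $m-r$ further scalars, so it attains the bound. The bound is strictly increasing in $r$. We may therefore assume that a generic member $P$ of $\mathcal M=C\circ\exp V$ has rank exactly $r$. Let $U$ be its row space.

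*The inequality.* Let $q$ be the largest size of a partition of $[n]$ into pieces of a single row, attained at row $i_0$. The $q$ restrictions of $P_{i_0}$ are independent vectors of $U$. Complete them to a basis with $r-q$ rows of $P$. Let $I$ consist of these rows and $i_0$, and put $s=|I|=r-q+1$.

Let $V'$ consist of the elements of $V$ that vanish on the rows $I$. It has codimension at most $sn$. For $E\in V'$ and small $t$, the matrix $P\circ\exp(tE)$ has rank $r$ and its row space contains the chosen basis. So its row space is $U$.

Thus $P_i\circ\exp(tE_i)\in U$ for every row $i$ and all small $t$. By the independence of exponentials, the restriction of $P_i$ to each level set of $E_i$ lies in $U$. Since $P$ is generic, these level sets are pieces, so $E_i$ takes at most $q$ values.

A linear space of vectors that each take at most $q$ values is covered by finitely many spaces of dimension at most $q$, and so has dimension at most $q$. Hence $\dim V'\le q(m-s)$, and
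$$\dim V\le sn+q(m-s)=rn+m-r-(q-1)(n-m+s-1). \tag{4}$$

*Equality.* Suppose that $\dim V=rn+m-r$. It suffices to show that $\mathcal M$ lies in a bingo space of this dimension. By (4), either $q=1$, or $m=n$ and $s=1$.

In the second case, the row space is spanned by $r$ vectors with fixed disjoint supports. The columns in each support are proportional, so $\mathcal M$ lies in a column bingo space.

Now let $q=1$. Equality in (4) implies that $V$ restricts onto all of $\mathbb R^{I\times[n]}$, where $|I|=r$. Fix $r$ columns $J$, another column $j_0$, and a row $i\notin I$. For generic $P$, all minors of $X=P_{I,J}$ are nonzero.

Choose a linear map $\sigma:\mathbb R^I\to V$ such that $\sigma(w)$ vanishes on $I\times J$ and equals $w$ on $I\times\{j_0\}$. Group the columns $j\in J$ according to the functional $w\mapsto\sigma(w)_{ij}$. Suppose there are $g$ groups $G$, with functionals $\lambda_G$. Define a row vector $\alpha_G$ by $\alpha_G X=P_{i,J}\circ\mathbf 1_G$. Then (3) gives
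$$P_{ij_0}\,e^{\sigma(w)_{ij_0}}=\sum_G\sum_{l\in I}\alpha_{G,l}\,P_{lj_0}\,e^{\lambda_G(w)+w_l}. \tag{5}$$

The nonzero vector $\alpha_G X$ has $r-|G|$ zeros. Since all minors of $X$ are nonzero, $\alpha_G$ has at least $r-|G|+1\ge g$ nonzero entries.

The exponents in (5) within one group are distinct. Two different groups share at most one exponent, because $w_l-w_{l'}=\lambda_{G'}-\lambda_G\ne0$ determines $l$ and $l'$. So each group contributes a nonzero term whose exponent occurs in no other group.

The left side of (5) has a single term. Hence $g=1$, and $\alpha_J$ has one nonzero entry. By (3), row $i$ of $P$ is proportional to a row in $I$.

This holds for all $i\notin I$ and all generic $P$. One of the finitely many assignments of rows to $I$ therefore holds on a set of positive measure, and hence on all of $\mathcal M$. ∎

### A.7 Proof of Theorem 5

All constants depend only on $p$. The middle inequality holds because bingo spaces are anchored.

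*Upper bound.* Put $h_k=\lfloor r_k^{1/\kappa_k}\rfloor$, and split the $k$th cube into $h_k^{\kappa_k}\le r_k$ equal cells. Moving every sample point to the center of its cell gives a tensor $Q$ in a bingo space. Since $\log p$ is Lipschitz, $|\log(Q/P_n)|=O(\sum_k h_k^{-1})$. Hence
$$D(P_n;Q)=O\Bigl(\sum_k h_k^{-2}\Bigr)=O\Bigl(\sum_k r_k^{-2/\kappa_k}\Bigr).$$

*Lower bound.* Let $Q$ lie in an anchored subspace of Tucker rank at most $\mathbf r$. Write $Q=C\circ\exp E$ with $C$ of rank 1. By (1), $Q^{\mathrm it}$ has Tucker rank at most $\mathbf r$ for every real $t$.

For real $h$ and $t\ge2$, we have $e^h-1-h\ge\frac13\min(1,h^2)$ and $|e^{\mathrm ith}-1|^2\le t^2\min(1,h^2)$. Taking $h=\log(Q/P_n)$ gives
$$3t^2D(P_n;Q)\ge\sum P_n\,\bigl|Q^{\mathrm it}-P_n^{\mathrm it}\bigr|^2. \tag{6}$$

Fix a mode $k$, and write $\kappa=\kappa_k$ and $G=\log p$. By nondegeneracy, there are small balls $X$ and $Y$ inside the domains of $x$ and $y$, and a constant $c>0$, such that
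$$\|\nabla_y G(x,y)-\nabla_y G(x',y)\|\ge c\|x-x'\|\qquad(x,x'\in X,\ y\in Y).$$
Choose smooth probability densities $a$ and $b$ with compact supports in $X$ and $Y$.

As functions of $y$, the phases $(G(x,y)-G(x',y))/\|x-x'\|$ have gradients bounded away from zero. Their derivatives of each order are uniformly bounded. Integrating by parts $\kappa$ times, as in the principle of non-stationary phase [24, Chapter VIII], gives
$$H_t(x,x'):=\Bigl|\int b(y)\,e^{\mathrm it(G(x,y)-G(x',y))}\,dy\Bigr|=O\bigl((1+t\|x-x'\|)^{-\kappa}\bigr).$$
Therefore
$$\iint a(x)a(x')H_t(x,x')^2\,dx\,dx'\le K_1t^{-\kappa}. \tag{7}$$

Let $x_i$ and $y_j$ be the sample points of the rows and columns of the mode-$k$ expansion. With $\omega_{ij}=(a(x_i)b(y_j)/n^d)^{1/2}$, define
$$T_{ij}=\omega_{ij}\,e^{\mathrm itG(x_i,y_j)},\qquad T'_{ij}=\omega_{ij}\,(n^dQ_{ij})^{\mathrm it}.$$
The matrix $T'$ has rank at most $r_k$. Since $ab/p$ is bounded, (6) gives $\|T-T'\|_F^2\le K_2t^2D(P_n;Q)$. The Eckart–Young theorem and the Cauchy–Schwarz inequality give
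$$\|T-T'\|_F^2\ge\|T\|_F^2-\sqrt{r_k}\,\|TT^*\|_F.$$
The right side does not depend on $Q$ or on its subspace. As $n\to\infty$, $\|T\|_F^2$ tends to 1, and $\|TT^*\|_F^2$ tends to the left side of (7).

Taking $t=\max\{2,(4K_1r_k)^{1/\kappa}\}$, we obtain
$$\liminf_{n\to\infty}\varepsilon_{\rm flat}(n,\mathbf r)\ge\frac1{2K_2t^2}=\Omega\bigl(r_k^{-2/\kappa_k}\bigr).$$
Averaging over $k$ completes the proof. ∎

## References

[1] A. V. Aho, J. D. Ullman and M. Yannakakis. On notions of information transfer in VLSI circuits. *STOC*, 1983.

[2] N. Alon and J. Solymosi. Rank of matrices with entries from a multiplicative group. *International Mathematics Research Notices*, 2023.

[3] S. Amari. *Information Geometry and Its Applications*. Springer, 2016.

[4] M. D. Atkinson and S. Lloyd. Primitive spaces of matrices of bounded rank. *Journal of the Australian Mathematical Society*, 1981.

[5] W. D. Brownawell and D. W. Masser. Vanishing sums in function fields. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1986.

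[6] I. S. Dhillon, S. Mallela and D. S. Modha. Information-theoretic co-clustering. *KDD*, 2003.

[7] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 1962.

[8] D. Gavinsky and S. Lovett. En route to the log-rank conjecture: new reductions and equivalent formulations. *ICALP*, 2014.

[9] K. Ghalamkari and M. Sugiyama. Fast Tucker rank reduction for non-negative tensors using mean-field approximation. *NeurIPS*, 2021. arXiv:2103.02898.

[10] K. Ghalamkari, M. Sugiyama and Y. Kawahara. Many-body approximation for non-negative tensors. *NeurIPS*, 2023. arXiv:2209.15338.

[11] J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.

[12] L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. *Arkiv för Matematik*, 1973.

[13] H. Huang and J. M. Landsberg. On linear spaces of matrices of bounded rank. Preprint, 2023.

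[14] K. Huang and N. D. Sidiropoulos. Kullback–Leibler principal component for tensors is not NP-hard. arXiv:1711.07925, 2017.

[15] A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory*, 2019.

[16] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

[17] L. Lovász and M. Saks. Lattices, Möbius functions and communication complexity. *FOCS*, 1988.

[18] S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 2016.

[19] G. Montúfar, J. Rauh and N. Ay. Expressive power and approximation errors of restricted Boltzmann machines. *NIPS*, 2011.

[20] D. Mumford. *Abelian Varieties*. Oxford University Press, 1970.

[21] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 1995.

[22] M. Rosenlicht. Toroidal algebraic groups. *Proceedings of the American Mathematical Society*, 1961.

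[23] T. Rothvoß. A direct proof for Lovett's bound on the communication complexity of low rank matrices. Preprint, 2014.

[24] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[25] B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. *Mathematical Programming*, 2024.

[26] M. Sugiyama, H. Nakahara and K. Tsuda. Legendre decomposition for tensors. *NeurIPS*, 2018.
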